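# Automatic continuity of s-lower regular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-valued lower semicontinuous convex function on a Banach space $X$ is continuous. We show that all real-valued $s$-lower regular functions on $X$ are continuous if and only if $X$ is finite-dimensional or $s>1$. In particular, every infinite-dimensional Banach space carries a discontinuous real-valued primal lower nice function. For $0<s\le 1$, an even real-valued $s$-lower regular function discontinuous at the origin exists exactly when $X$ has an infinite-dimensional separable quotient.

**Keywords.** Lower regular function, primal lower nice function, hypomonotonicity, local boundedness, separable quotient

## 1 Introduction

In 1969 R.T. Rockafellar [14] proved that a monotone operator on a Banach space is locally bounded at the interior points of its domain. The corresponding fact for functions is that a proper lower semicontinuous convex function is locally Lipschitz on the interior of its domain (see [15]). It was extended to approximately convex functions by H.V. Ngai, D.T. Luc and M. Théra [11]. Completeness is essential here, as a recent example of G. Wachsmuth [21] illustrates, but dimension plays no role.

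Another extension of convexity is the class of primal lower nice functions of R.A. Poliquin [13]. We refer to [19, Chapter 11] for its theory and to M. Ivanov, M. Konstantinov and N. Zlateva [8] for subdifferential determination in Banach spaces. It is the case $s=1$ of the $s$-lower regularity of I. Kecis and L. Thibault [9], which requires of a lower semicontinuous function $f$ that

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-c(1+\|x^*\|)\|y-x\|^{s+1}$$

for its Clarke subgradients $x^*$ at $x$. Kecis and Thibault showed that, on any Banach space and for any $s>0$, this is locally equivalent to the hypomonotonicity property

$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge -c(1+\|x_1^*\|+\|x_2^*\|)\|x_1-x_2\|^{s+1} \tag{1.1}$$

of the subdifferential. They also showed that $g\circ G$ is locally $s$-lower regular when $g$ is lower semicontinuous and convex, $G$ is of class $C^{1,s}$, and the Robinson qualification condition holds.

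The norms of the subgradients in these inequalities make room for constraints, which produce unbounded subdifferentials on the boundary of the domain. The convex case suggests that they should be locally superfluous for real-valued functions. They are not. On the open ball of radius $1/2$ of the Hilbert space $\ell_2$, the function

$$f(x)=\inf\left\{\|y\|_1:\ \|y-x\|_2\le \tfrac12\|x\|_2^2\right\} \tag{1.2}$$

is finite and primal lower nice, and it is unbounded on every neighborhood of zero. We know of no earlier example of this kind.

Our purpose is to find the exact extent of this phenomenon. We prove that all real-valued $s$-lower regular functions on $X$ are continuous if and only if $\dim X<\infty$ or $s>1$. In every other case there are real-valued examples showing that the results of [9] cannot be improved in two directions. The linear growth in the subgradients cannot be lowered to any sublinear growth, and the convex function $g$ in $g\circ G$ cannot be replaced by an $s$-lower regular one, even for linear $G$.

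Classifications of Banach spaces through the behavior of convex functions were given by J.M. Borwein, S. Fitzpatrick and J. Vanderwerff [2]. In our setting the classification is sensitive to symmetry. For $0<s\le1$ discontinuous examples exist on every infinite-dimensional space, but an even example discontinuous at the origin, like (1.2), exists if and only if the space has an infinite-dimensional separable quotient.

Section 2 collects the known results that we use. Section 3 establishes the continuity properties of real-valued $s$-lower regular functions. Section 4 contains the construction and the two characterizations. There we also determine, for separable spaces and $0<s\le1$, which closed convex sets are sets of discontinuity of such functions and which nonempty sets are values of their subdifferentials.

## 2 Preliminaries

In all that follows $X$ is a real Banach space with dual $X^*$ and closed unit ball $\mathbb B_X$. We write $B[x,r]$ and $B(x,r)$ for closed and open balls, $d(x,S)$ for the distance to a set (with $d(x,\emptyset)=+\infty$), and $\{f\le k\}$ for a sublevel set.

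A vector $v$ belongs to the *Clarke tangent cone* $T^C(S,x)$ if, whenever $x_n\to x$ in $S$ and $t_n\downarrow0$, there are $v_n\to v$ with $x_n+t_nv_n\in S$ for large $n$. Let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$. The *Clarke subdifferential* $\partial_Cf(x)$ consists of those $x^*$ for which

$$\langle x^*,v\rangle\le\alpha\quad\text{for all }(v,\alpha)\in T^C\big(\operatorname{epi}f,(x,f(x))\big).$$

It is empty if $f(x)=+\infty$. It is convex and weakly\* closed, and it contains the Fréchet subdifferential $\partial_Ff(x)$. For convex $f$ it is the subdifferential $\partial f(x)$ of convex analysis.

For locally Lipschitz $g$, the mapping $\partial_Cg$ is locally bounded with nonempty values, and

$$\partial_C(f+g)(x)\subset\partial_Cf(x)+\partial_Cg(x),\qquad \partial_C(g\circ G)(y)\subset DG(y)^*\big(\partial_Cg(G(y))\big) \tag{2.1}$$

whenever $G$ is of class $C^1$. Such a function $g$ is convex on any open convex set where $\partial_Cg$ is monotone. See [4, 19] for these facts.

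Besides the Ekeland variational principle [6] and Rosenthal's $\ell_1$ theorem [17], we need the following results.

**(F1)** (Thibault and Zagrodny [20].) If $f$ is lower semicontinuous on an open ball, finite at one of its points, and $\partial_Cf$ is bounded on that ball, then $f$ is finite and Lipschitz on it.

**(F2)** (Daneš's drop theorem [5].) Let $S\subset X$ be closed and nonempty, and let $B$ be a closed ball at positive distance from $S$. Then some $x\in S$ satisfies $S\cap\operatorname{co}(\{x\}\cup B)=\{x\}$.

**(F3)** (Borwein, Lucet and Mordukhovich [3].) Let $C\subset X$ be closed and convex. If $C+K$ has nonempty interior for some compact convex set $K$, then the affine hull of $C$ is closed and of finite codimension, and $C$ has nonempty interior relative to it.

**(F4)** (Saxon and Wilansky [18].) The space $X$ has an infinite-dimensional separable quotient if and only if it has a dense subspace which is not barrelled. The latter means that some norm-unbounded sequence in $X^*$ is pointwise bounded on a dense subset of $X$.

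**(F5)** (See [7, 10].) If $X^*$ contains an isomorphic copy of $\ell_1$, then $X$ has an infinite-dimensional separable quotient.

## 3 Real-valued s-lower regular functions

**Definition 3.1** ([9]). Let $s>0$ and let $\mathcal O\subset X$ be open and convex. A function $f:X\to\mathbb R\cup\{+\infty\}$, finite somewhere in $\mathcal O$, is *$s$-lower regular on $\mathcal O$* with coefficient $c\ge0$ if it is lower semicontinuous on $\mathcal O$ and

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-c(1+\|x^*\|)\|y-x\|^{s+1} \tag{3.1}$$

for all $x,y\in\mathcal O$ and $x^*\in\partial_Cf(x)$. For $s=1$ it is called *primal lower nice*. $\square$

A function which is $s$-lower regular near a point is $s'$-lower regular near that point for $0<s'\le s$. All the continuity results below go through the following criterion.

**Lemma 3.1.** *Let $f$ be finite at $\bar x$ and $s$-lower regular near $\bar x$. Let $V$ be a bounded set whose closed convex hull is a neighborhood of zero. Assume that for every $\varepsilon>0$ there are $t\in\,]0,\varepsilon[$ and $k\in\mathbb R$ with*

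$$\bar x+tV\subset\{f\le k\}+\varepsilon t\,\mathbb B_X.$$

*Then $f$ is Lipschitz near $\bar x$.*

*Proof.* Let (3.1) hold on $\mathcal O\ni\bar x$, and take $0<\eta\le R$ with $\eta\mathbb B_X\subset\overline{\operatorname{co}}\,V\subset R\mathbb B_X$. Choose $\varepsilon\in\,]0,\eta/4]$ so small that $c(2R)^{s+1}\varepsilon^s\le\eta/4$, that $B[\bar x,2R\varepsilon]\subset\mathcal O$, and that $f\ge f(\bar x)-1$ on this ball. Let $t$ and $k$ be given by the assumption.

Fix $x\in B(\bar x,\eta t/4)$ and $x^*\in\partial_Cf(x)$. For each $v\in V$ there is $y\in\{f\le k\}$ with $\|y-\bar x-tv\|\le\eta t/4$. Then $y\in\mathcal O$, $\|y-x-tv\|\le\eta t/2$ and $\|y-x\|\le2Rt$. So (3.1) gives

$$k\ge f(\bar x)-1+t\langle x^*,v\rangle-\frac{\eta t}{2}\|x^*\|-\frac{\eta t}{4}(1+\|x^*\|).$$

Since $\sup_{v\in V}\langle x^*,v\rangle\ge\eta\|x^*\|$, we obtain

$$\frac{\eta t}4\|x^*\|\le k-f(\bar x)+1+\frac{\eta t}4,$$

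and (F1) applies. $\square$

For a function $f$ finite on $\mathcal O$, let $\operatorname{Disc}f$ be the set of points of $\mathcal O$ where $f$ is discontinuous. The next proposition limits this set. Its first assertion and its finite-dimensional case are included for completeness, with no claim of novelty.

**Proposition 3.1.** *Let $s>0$, and let $f$ be finite and $s$-lower regular on $\mathcal O$.*

*(a) The function $f$ is Lipschitz near each point of $\mathcal O\setminus\operatorname{Disc}f$. Hence $\operatorname{Disc}f$ is closed in $\mathcal O$.*

*(b) The set $\operatorname{Disc}f$ contains no nonempty relatively open subset of a closed affine subspace of finite codimension. In particular it is nowhere dense, and it is empty if $\dim X<\infty$.*

*(c) If $\bar x\in\operatorname{Disc}f$, then $\limsup_{t\downarrow0}f(\bar x+tv)=+\infty$ for all $v$ in a residual subset of $X$.*

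*(d) For each $x\in\mathcal O$, the set $\partial_Cf(x)$ contains no half-line.*

*Proof.* (a) Apply Lemma 3.1 with $V=\mathbb B_X$.

(b) Let $W\subset\mathcal O$ be nonempty and relatively open in a translate of a closed subspace $Y$ of finite codimension. By the Baire theorem, $f$ is bounded above on some set $\bar x+\delta\mathbb B_Y\subset W$. Let $e_1,\dots,e_m$ be a basis of a complement of $Y$, and put $V=\delta\mathbb B_Y\cup\{\pm e_1,\dots,\pm e_m\}$. For each small $t>0$ the function $f$ is bounded above on $\bar x+tV$. By Lemma 3.1, it is continuous at $\bar x\in W$.

(c) Take $r>0$ with $B[\bar x,r]\subset\mathcal O$. The directions for which the upper limit is not $+\infty$ form the union of the closed sets

$$W_n=\{v\in n\mathbb B_X:\ f(\bar x+tv)\le n\text{ for all }t\in\,]0,r/n]\}.$$

If some $W_n$ had an interior point $v_0$, then Lemma 3.1 with $V=W_n\cup\{-v_0\}$ would make $f$ continuous at $\bar x$.

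(d) Suppose that $x^*+\tau u^*\in\partial_Cf(x)$ for all $\tau\ge0$, with $\|u^*\|=1$. Dividing (3.1) by $\tau$ and letting $\tau\to\infty$ gives $\langle u^*,y-x\rangle\le c\|y-x\|^{s+1}$ for all $y\in\mathcal O$. This forces $u^*=0$, a contradiction. $\square$

By (c), the function is unbounded along most rays issuing from a point of discontinuity. The second lemma shows that a dense set of rays is nevertheless tangent to sublevel sets.

**Lemma 3.2.** *Let $0<s\le1$, and let $f$ be finite and $s$-lower regular near $0$. Then the sets*

$$V_n=\big\{v\in n\mathbb B_X:\ d(2^{-j}v,\{f\le n\})\le n2^{-j(s+1)}\text{ for all integers }j\ge n\big\} \tag{3.2}$$

*increase with $n$, and their union is dense in $X$.*

*Proof.* The sets clearly increase, and adding a constant to $f$ does not change their union. We may therefore choose $c>0$ and $r\in\,]0,1]$ so that $f$ is finite, nonnegative and $s$-lower regular with coefficient $c$ on $B(0,3r)$, and so that $\kappa:=18c$ satisfies $\kappa r^s\le1/4$.

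**Step I.** Let $k\ge\max\{1,3f(0)\}$, and let $x$ satisfy $f(x)\le k$ and $0<\rho:=\|x\|\le r$. We claim that there is $z$ with

$$f(z)\le k\quad\text{and}\quad\|z-x/2\|\le\kappa\rho^{s+1}. \tag{3.3}$$

Put $L=2k/(\kappa\rho^{s+1})$, so that $L\ge8k/\rho\ge8$, and let $\varphi=f+L\|\cdot-x/2\|$. The Ekeland principle gives a point $z\in B[0,2r]$ with $\varphi(z)\le\varphi(0)$ which minimizes $\varphi+\|\cdot-z\|$ over $B[0,2r]$. Write $\delta=\|z-x/2\|$. From $L\delta\le\varphi(0)\le k+L\rho/2$ we get $\delta\le\rho$. Hence $\|z\|$ and $\|z-x\|$ are at most $3\rho/2$, and $z$ is interior to $B[0,2r]$.

By (2.1) there is $z^*\in\partial_Cf(z)$ with

$$\|z^*\|\le L+1,\qquad\langle z^*,x/2-z\rangle\ge(L-1)\delta\ge L\delta/2.$$

Average the inequalities (3.1) for the pair $(z,z^*)$ with $y=0$ and $y=x$. Since $(L+2)(3/2)^{s+1}\le3L$, this yields

$$f(z)+\frac{L\delta}2\le\frac{f(0)+f(x)}2+3cL\rho^{s+1}\le\frac{2k}3+\frac{6ck}{\kappa}=k.$$

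Both terms on the left are nonnegative, so (3.3) follows.

**Step II.** Fix $u\ne0$ and an integer $i\ge0$ with $2^{-i}\|u\|\le r$. Put $x_i=2^{-i}u$ and $k=\max\{1,3f(0),f(x_i)\}$. Repeated use of Step I gives points $x_j\in\{f\le k\}$, $j\ge i$, with

$$\|x_{j+1}-x_j/2\|\le\kappa\|x_j\|^{s+1}\le\|x_j\|/4.$$

The induction can be continued because $0<\|x_{j+1}\|\le\frac34\|x_j\|$. The vectors $v_j=2^jx_j$ satisfy $v_i=u$ and

$$\|v_{j+1}-v_j\|\le2\kappa\|x_j\|^s\|v_j\|\le\tfrac12(3/4)^{(j-i)s}\|v_j\|.$$

Therefore $\|v_j\|\le M\|u\|$, where $M=\prod_{l\ge0}\big(1+\frac12(3/4)^{ls}\big)<\infty$. Returning to the first of the last two inequalities, we get

$$\|v_{j+1}-v_j\|\le2\kappa(M\|u\|)^{s+1}2^{-js}.$$

So $(v_j)$ converges to some $v$, and $\|v-v_j\|\le\gamma2^{-js}$ for all $j\ge i$, with $\gamma$ independent of $i$. It follows that $\|2^{-j}v-x_j\|\le\gamma2^{-j(s+1)}$, hence $v\in V_n$ for large $n$. Finally $\|v-u\|\le\gamma2^{-is}$, and $i$ can be taken arbitrarily large. $\square$

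This settles the exponents $s>1$.

**Proposition 3.2.** *If $s>1$, every function which is finite and $s$-lower regular on $\mathcal O$ is locally Lipschitz on $\mathcal O$.*

*Proof.* Suppose that $\operatorname{Disc}f\ne\emptyset$, and let $B_0\subset\mathcal O$ be a closed ball centered at one of its points. By Proposition 3.1, the set $S=B_0\cap\operatorname{Disc}f$ is closed and nowhere dense. So $B_0$ contains a closed ball $B$, of positive radius, at positive distance from $S$. After a translation, the point given by (F2) is $0$. Then $0\in\operatorname{Disc}f$, while $f$ is locally Lipschitz on the open convex set

$$\Omega=\{tb:\ b\in\operatorname{int}B,\ 0<t\le1\}.$$

A subdivision argument, classical for paraconvexity (see Rolewicz [16]), shows that $f$ is convex on $\Omega$. Indeed, let $a,b\in\Omega$, $a^*\in\partial_Cf(a)$ and $b^*\in\partial_Cf(b)$, and let $\gamma$ bound $\partial_Cf$ on $[a,b]$. Divide this segment into $N$ equal parts and choose subgradients at the intermediate points. Adding the two inequalities (3.1) for each pair of consecutive points, and summing, we obtain

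$$\langle b^*-a^*,b-a\rangle\ge-2c(1+\gamma)\|b-a\|^{s+1}N^{1-s}.$$

Letting $N\to\infty$ shows that $\partial_Cf$ is monotone on $\Omega$.

Lemma 3.2, used with exponent $1$, gives an integer $n$ and points $x_j\in\{f\le n\}$ such that $2^jx_j$ converges to a point of $\operatorname{int}B$. Thus $x_j\to0$, and $x_j\in\Omega$ for large $j$. For $b\in\operatorname{int}B$ and $0<t\le1$ we deduce

$$f(tb)=\lim_jf\big(tb+(1-t)x_j\big)\le\max\{f(b),n\}.$$

This contradicts Proposition 3.1(c). $\square$

**Remark 3.1.** Continuity is also automatic, for every $s>0$, if $1+\|x^*\|$ is replaced in (3.1) by $\psi(\|x^*\|)$, where $\psi\ge0$ and $\psi(t)/t\to0$ as $t\to\infty$. To see this, let $f$ be finite on $\mathcal O$ and bounded below by $\alpha$ on $B[\bar x,r]\subset\mathcal O$. By the Baire theorem, $f$ is bounded above by some $k$ on a set

$$A=B[\bar x+v,2\eta]\cup\{\bar x-v\}\subset B[\bar x,r],\qquad\eta>0.$$

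We have $\sup_{y\in A}\langle x^*,y-\bar x\rangle\ge\eta\|x^*\|$ for all $x^*$. So every subgradient $x^*$ at a point of $B(\bar x,\eta/2)$ satisfies

$$\frac\eta2\|x^*\|\le k-\alpha+c(2r)^{s+1}\psi(\|x^*\|).$$

This bounds $\|x^*\|$, and (F1) applies. $\square$

## 4 Discontinuous s-lower regular functions

Denote by $\mathcal L_s(X)$ the class of functions $f:X\to\mathbb R$ which are $s$-lower regular on the whole of $X$.

Call $q:X\to[0,+\infty[$ a *radius function* if it is Fréchet differentiable, $\|Dq(x)\|\le1/2$ for all $x$, and $Dq$ is $1$-Lipschitz. For $0<s\le1$ such a function satisfies

$$q(y)-q(x)-\langle Dq(x),y-x\rangle\le\min\{\|y-x\|,\|y-x\|^2\}\le\|y-x\|^{s+1}. \tag{4.1}$$

Our examples are obtained by minimizing a densely defined convex function over balls of variable radius.

**Proposition 4.1.** *Let $h:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with domain dense and different from $X$. Let $q$ be a radius function whose zero set $Z$ is contained in $\operatorname{dom}h$, and put*

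$$f(x)=\inf\{h(y):\ \|y-x\|\le q(x)\}. \tag{4.2}$$

*Then $f$ is real-valued and lower semicontinuous, and $\operatorname{Disc}f=Z$. Further, $\partial_Cf(x)=\partial h(x)$ for $x\in Z$, and $\partial_Cf(x)\neq\emptyset$ for $x\notin Z$. For every $s\in\,]0,1]$ one has*

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-2\|x^*\|\,\|y-x\|^{s+1} \tag{4.3}$$

*for all $x,y\in X$ and $x^*\in\partial_Cf(x)$. In particular $f\in\mathcal L_s(X)$.*

*Proof.* **Step I.** We first study the continuity of $f$. The function

$$g(x,t)=\inf\{h(y):\|y-x\|\le t\}$$

is convex on $X\times\mathbb R$. It never takes the value $-\infty$, because $h$ has a continuous affine minorant. If $t>0$, there is $y\in\operatorname{dom}h$ with $\|y-x\|<t$, and then $g\le h(y)$ near $(x,t)$. So $g$ is finite and locally Lipschitz on $X\times\,]0,+\infty[$. Hence $f=g(\cdot,q(\cdot))$ is finite and locally Lipschitz on the open set $X\setminus Z$, and $\partial_Cf$ has nonempty values there.

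Let $x\in Z$, so that $f(x)=h(x)\in\mathbb R$. If $x_n\to x$, choose $y_n\in B[x_n,q(x_n)]$ with $h(y_n)\le f(x_n)+1/n$. Then $y_n\to x$, hence $\liminf f(x_n)\ge h(x)$. Thus $f$ is lower semicontinuous.

Suppose that $f<k$ on a ball $B[x,r]$ with $x\in Z$. Since $q\le r/2$ on this ball,

$$B[x,r]\subset\{h\le k\}+\tfrac r2\mathbb B_X.$$

The set $\{h\le k\}$ is closed and convex, so comparing support functions gives $B[x,r/2]\subset\{h\le k\}$. The dense convex set $\operatorname{dom}h$ then has an interior point and equals $X$, which is excluded. Hence $\operatorname{Disc}f=Z$.

**Step II.** Let $x\notin Z$, $t=q(x)$ and $x^*\in\partial_Cf(x)$. By (2.1) there is $(y^*,-\lambda)\in\partial g(x,t)$ with

$$x^*=y^*-\lambda Dq(x).$$

As in [9, Proposition 3.1], the point is to bound the multiplier in terms of $\|x^*\|$. Here the bound comes from the form of $g$ rather than from a qualification condition.

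Since $g(x,\cdot)$ is nonincreasing, $\lambda\ge0$. For $y\in B[x,t]$,

$$h(y)=g(y,0)\ge g(x,t)+\langle y^*,y-x\rangle+\lambda t\ge g(x,t)+(\lambda-\|y^*\|)t.$$

Taking the infimum over these $y$ gives $\lambda\le\|y^*\|\le\|x^*\|+\lambda/2$, that is, $\lambda\le2\|x^*\|$. For any $y\in X$, the subgradient inequality for $g$ at the point $(y,q(y))$ reads

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\lambda\big(q(y)-q(x)-\langle Dq(x),y-x\rangle\big).$$

With (4.1) this proves (4.3).

**Step III.** Let $x\in Z$, and note that $Dq(x)=0$. If $x^*\in\partial h(x)$, then (4.2) gives

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\|x^*\|q(y)\quad\text{for all }y\in X.$$

By (4.1), the inequality (4.3) holds for $x^*$. In particular $\partial h(x)\subset\partial_Ff(x)\subset\partial_Cf(x)$.

It remains to prove that $\partial_Cf(x)\subset\partial h(x)$. For this it suffices to show that, for each $w\in\operatorname{dom}h$,

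$$(w-x,\,h(w)-h(x))\in T^C\big(\operatorname{epi}f,(x,f(x))\big). \tag{4.4}$$

Let $(x_n,\alpha_n)\to(x,f(x))$ in $\operatorname{epi}f$, and let $t_n\downarrow0$ with $t_n\le1$. Choose $y_n\in B[x_n,q(x_n)]$ with $h(y_n)\le\alpha_n+t_n^2$, so that $y_n\to x$. Put

$$y_n'=y_n+t_n(w-y_n),\qquad x_n'=x_n+t_n(w-y_n),\qquad\varepsilon_n=|q(x_n')-q(x_n)|.$$

Then $\|y_n'-x_n'\|\le q(x_n')+\varepsilon_n$. Also $\varepsilon_n/t_n\to0$, because $Dq$ is continuous and vanishes at $x$.

Let $x_n''$ be the point of the segment $[x_n',y_n']$ at distance $\min\{2\varepsilon_n,\|y_n'-x_n'\|\}$ from $x_n'$. Either $x_n''=y_n'$ or, since $q$ is $\frac12$-Lipschitz,

$$\|y_n'-x_n''\|=\|y_n'-x_n'\|-2\varepsilon_n\le q(x_n')-\varepsilon_n\le q(x_n'').$$

In both cases $y_n'\in B[x_n'',q(x_n'')]$. The convexity of $h$ then gives

$$f(x_n'')\le h(y_n')\le\alpha_n+t_n\big(h(w)-\alpha_n+t_n\big).$$

Since $(x_n''-x_n)/t_n\to w-x$, this proves (4.4). $\square$

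To obtain (1.2), take $h=\|\cdot\|_1$ on $\ell_2$, and let $q(x)$ be $\frac12\|x\|_2^2$ for $\|x\|_2\le\frac12$ and $\frac12\|x\|_2-\frac18$ otherwise.

On a general space the norm need not be smooth, but any sequence $(x_n^*)_{n\ge1}$ of nonzero functionals gives an even radius function

$$q(x)=\sum_{n\ge1}2^{-n-1}\left(\sqrt{1+\frac{\langle x_n^*,x\rangle^2}{\|x_n^*\|^2}}-1\right),\qquad Z=\bigcap_n\ker x_n^*. \tag{4.5}$$

The difficulty is to find $h$. By (F4), the natural choice $h=\sup_n|\langle x_n^*,\cdot\rangle|$ requires a separable quotient. The next lemma shows that the one-sided version of the condition in (F4) is always satisfied. Its proof is modeled on the case distinctions used for the Josefson–Nissenzweig theorem (see [7]).

**Lemma 4.1.** *If $\dim X=\infty$, there are a sequence $(x_n^*)$ of nonzero elements of $X^*$ and a vector $w\in X$ such that $\langle x_n^*,w\rangle\to+\infty$ and the set*

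$$\{x\in X:\ \sup_n\langle x_n^*,x\rangle<+\infty\}$$

*is dense.*

*Proof.* It is enough to find a norm-unbounded sequence for which this set is dense. The Banach–Steinhaus theorem then provides $w$ for a subsequence.

**Case I.** Assume that every weakly\* null sequence in $X^*$ is weakly null. Weakly Cauchy sequences in $X^*$ converge weakly\*, so $X^*$ is weakly sequentially complete. By Rosenthal's theorem, either $X^*$ contains $\ell_1$ or $X$ is reflexive. In the first case (F5) applies. In the second, the dual of any separable infinite-dimensional closed subspace of $X^*$ is a separable quotient of $X$. Either way, (F4) gives the required sequence.

**Case II.** Otherwise, after passing to a subsequence, there are a weakly\* null sequence $(u_n^*)$ and $\Phi\in X^{**}$ with $\Phi(u_n^*)\ge1$ for all $n$. Put $M=\|\Phi\|$, and define $T:X\to c_0$ by $Tx=(\langle u_n^*,x\rangle)_n$. With the coordinatewise order, consider the convex set

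$$K=\{b\in c_0:\ b\le Tx\text{ for some }x\in M\mathbb B_X\}.$$

If $a\in\ell_1$ is bounded above on $K$, then $a\ge0$, and

$$\sup_{b\in K}\langle a,b\rangle\ge M\Big\|\sum_na_nu_n^*\Big\|\ge\sum_na_n\Phi(u_n^*)\ge\|a\|_1.$$

By the Hahn–Banach theorem, $\mathbb B_{c_0}\subset\overline K$. Successive approximation then writes every element of $\mathbb B_{c_0}$ as $\sum_{i\ge0}2^{-i}b_i$ with $b_i\in K$. Summing the corresponding vectors of $M\mathbb B_X$ and using homogeneity, we see that each $b\in c_0$ satisfies

$$b\le Tz\quad\text{for some }z\text{ with }\|z\|\le2M\|b\|_\infty.$$

Given $x\in X$ and $N\in\mathbb N$, apply this to the sequence $b$ obtained from $Tx$ by replacing its first $N$ terms by zero. We get

$$\langle u_n^*,x-z\rangle\le0\ \text{ for }n>N,\qquad\|z\|\le2M\sup_{n>N}|\langle u_n^*,x\rangle|.$$

The last bound tends to zero as $N\to\infty$. So the points at which $(u_n^*)$ is eventually nonpositive are dense. Since $\|u_n^*\|\ge1/M$, the sequence $x_n^*=nu_n^*$ has the required properties. $\square$

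We can now state the first theorem.

**Theorem 4.1.** *Let $X$ be a Banach space and $s>0$. The following are equivalent:*

*(a) $\dim X<\infty$ or $s>1$;*

*(b) every $f\in\mathcal L_s(X)$ is continuous;*

*(c) every $f\in\mathcal L_s(X)$ has a Clarke subgradient at every point;*

*(d) if $f\in\mathcal L_s(X)$ has a Clarke subgradient at every point, then $\partial_Cf$ is locally bounded;*

*(e) for all $f\in\mathcal L_s(X)$ and $v\in X$, the function $t\mapsto f(tv)$ is $s$-lower regular near $0\in\mathbb R$;*

*(f) the sum of any two functions of $\mathcal L_s(X)$ is $s$-lower regular near $0$.*

*Proof.* Assume (a). By Propositions 3.1 and 3.2, every $f\in\mathcal L_s(X)$ is locally Lipschitz, which gives (b), (c) and (d). It also follows that (3.1) holds locally with a constant in place of $c(1+\|x^*\|)$. By (2.1), such an inequality passes to sums and to compositions with continuous linear mappings. This gives (e) and (f).

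Now let $\dim X=\infty$ and $s\le1$. Take $(x_n^*)$ and $w$ from Lemma 4.1 and $q$ from (4.5). The functions

$$h_1(x)=\sup_n\langle x_n^*,x\rangle,\qquad h_2(x)=\sup_n\big(\langle x_n^*,x\rangle-1/n\big)$$

are convex and lower semicontinuous and vanish on $Z$. Their common domain is dense and does not contain $w$. Let $f_1,f_2\in\mathcal L_s(X)$ be the corresponding functions (4.2).

*Failure of (b) and (d).* The function $f_1$ is discontinuous at $0\in Z$. For $x\in Z$, the set $\partial_Cf_1(x)=\partial h_1(x)$ contains every $x_n^*$. So $\partial_Cf_1$ has nonempty values everywhere, and $\partial_Cf_1(0)$ is unbounded.

*Failure of (c).* Fix $\gamma>0$. We have $\langle x_n^*,w\rangle\ge\gamma$ for all but finitely many $n$, hence $h_2(-tw)\le-\gamma t$ for all small $t>0$. An element $x^*$ of $\partial h_2(0)$ would thus satisfy $\langle x^*,w\rangle\ge\gamma$ for every $\gamma$. So $\partial_Cf_2(0)=\partial h_2(0)=\emptyset$.

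*Failure of (e).* By Proposition 3.1(c), there is $v$ such that the real-valued function $t\mapsto f_1(tv)$ is discontinuous at $0$. By Proposition 3.1(b) on the real line, it is not $s$-lower regular near $0$.

*Failure of (f).* Choose $e^*\ne0$ with $\langle e^*,w\rangle=0$, and put $Ax=\langle e^*,x\rangle w-x$. This is an isomorphism of $X$, with inverse $x\mapsto-\langle e^*,x\rangle w-x$. Hence $\partial_C(f_1\circ A)(x)=A^*\partial_Cf_1(Ax)$, and $f_1\circ A\in\mathcal L_s(X)$. By (4.3), each $x_n^*$ is a Fréchet subgradient of $f_1$ at $0$. Therefore

$$\langle x_n^*,w\rangle e^*=x_n^*+A^*x_n^*\in\partial_F(f_1+f_1\circ A)(0).$$

The convex set $\partial_C(f_1+f_1\circ A)(0)$ thus contains a half-line. By Proposition 3.1(d), the sum is not $s$-lower regular near $0$. $\square$

**Remark 4.1.** Let $\dim X=\infty$ and $0<s\le1$. The Robinson qualification condition for $g\circ G$ always holds when $g$ is real-valued. So the failure of (e) shows that [9, Proposition 3.1] does not extend to $s$-lower regular outer functions $g$, even for linear $G$.

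Further, let $\psi$ be as in Remark 3.1. By that remark, $f_1$ does not satisfy (3.1) near $0$ with the factor $\psi(\|x^*\|)$. Nor does $\partial_Cf_1$ satisfy (1.1) near $0$ with the factor $\psi(\|x_1^*\|)+\psi(\|x_2^*\|)$. Otherwise, compare the pairs $(0,x_n^*)$ with one subgradient at each point near $0$. The sequence $x_n^*/(1+\psi(\|x_n^*\|))$ would be pointwise bounded, although its norms tend to infinity. Thus the linear growth is optimal on both sides of the equivalence in [9, Theorem 3.2], already for real-valued functions. $\square$

The second theorem shows that the asymmetry in Lemma 4.1 is needed precisely on the infinite-dimensional spaces having no infinite-dimensional separable quotient.

**Theorem 4.2.** *Let $X$ be a Banach space and $0<s\le1$. The following are equivalent:*

*(a) $X$ has an infinite-dimensional separable quotient;*

*(b) some even function in $\mathcal L_s(X)$ is discontinuous at $0$;*

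*(c) some even function $f:X\to\mathbb R\cup\{+\infty\}$ is finite and $s$-lower regular near $0$, and discontinuous at $0$.*

*Proof.* Assume (a), and take a sequence $(x_n^*)$ of nonzero functionals as in (F4). The function $h=\sup_n|\langle x_n^*,\cdot\rangle|$ has dense domain, which differs from $X$ by the Banach–Steinhaus theorem. Both $h$ and the radius function (4.5) are even, so Proposition 4.1 gives (b). Clearly (b) implies (c).

Let $f$ be as in (c). The sets $V_n$ of (3.2) are bounded and symmetric, and

$$tV_n\subset\{f\le n\}+2nt^{s+1}\mathbb B_X\quad\text{for }t=2^{-j},\ j\ge n.$$

Since $f$ is discontinuous at $0$, Lemma 3.1 shows that no set $\overline{\operatorname{co}}\,V_n$ is a neighborhood of zero. So there is a point of norm at most $1/n$ outside this symmetric closed convex set. By separation we find $x_n^*\in X^*$ with

$$\|x_n^*\|\ge n\quad\text{and}\quad|\langle x_n^*,v\rangle|\le1\ \text{ for all }v\in V_n.$$

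By Lemma 3.2, the sets $V_n$ increase and have dense union. The sequence $(x_n^*)$ is pointwise bounded on this union, and (F4) yields (a). $\square$

**Remark 4.2.** By Theorem 4.2, the validity of (b) on all infinite-dimensional Banach spaces is equivalent to a positive answer to the separable quotient problem. The recent preprint [12] shows that problem to be independent of ZFC, relative to the consistency of a measurable cardinal. A counterexample under the continuum hypothesis is described in [1]. On such a space every even real-valued primal lower nice function is continuous at the origin, although by Theorem 4.1 some real-valued primal lower nice function is not. None of our proofs uses [1] or [12]. $\square$

The last theorem shows that, on separable spaces, the restrictions (b) and (d) of Proposition 3.1 are sharp.

**Theorem 4.3.** *Let $X$ be a separable Banach space and $0<s\le1$.*

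*(a) A nonempty closed convex set $C\subset X$ equals $\operatorname{Disc}f$ for some $f\in\mathcal L_s(X)$ if and only if it contains no nonempty relatively open subset of a closed affine subspace of finite codimension. In that case every weakly closed subset of $C$ is also of this form.*

*(b) A nonempty set $Q\subset X^*$ equals $\partial_Cf(0)$ for some $f\in\mathcal L_s(X)$ if and only if it is convex, weakly\* closed, and contains no half-line.*

*Proof.* In both parts, necessity follows from Proposition 3.1 and the properties of $\partial_C$ recalled in Section 2.

For sufficiency, we first show that every weakly closed set $Z\subset X$ is the zero set of a radius function. By the Lindelöf property, $X\setminus Z$ is a countable union of sets of the form

$$U=\{x:\ \langle a_i^*,x\rangle>\beta_i,\ i=1,\dots,m\}.$$

Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. The function $\prod_i\chi(\langle a_i^*,\cdot\rangle-\beta_i)$ is positive exactly on $U$, and it is bounded together with its first two derivatives. A sum of these functions with sufficiently small positive weights is the required radius function.

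(a) After a translation, $0\in C$. Let $(e_n)$ be dense in $\mathbb B_X$, and let $K$ be the compact set $\overline{\operatorname{co}}\{\pm e_n/n:n\ge1\}$. Let $h$ be the Minkowski functional of the closed convex set $C+K$. It is convex and lower semicontinuous, and its domain $\bigcup_nn(C+K)$ is dense and contains $C$.

By (F3) and the assumption on $C$, the set $C+K$ has empty interior. So $\operatorname{dom}h\ne X$ by the Baire theorem. For any weakly closed $Z\subset C$, including $Z=C$, Proposition 4.1 now gives $f\in\mathcal L_s(X)$ with $\operatorname{Disc}f=Z$.

(b) Let $h(x)=\sup_{x^*\in Q}\langle x^*,x\rangle$, so that $\partial h(0)=Q$. The convex cone $\operatorname{dom}h$ is dense. Otherwise some $u^*\ne0$ would be nonpositive on it, and then $x^*+\tau u^*\in\partial h(0)=Q$ for all $x^*\in Q$ and $\tau\ge0$. If $\operatorname{dom}h=X$, take $f=h$. If not, apply Proposition 4.1 with $Z=\{0\}$. $\square$

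For example, every compact subset of an infinite-dimensional separable Banach space is the set of discontinuity of a real-valued primal lower nice function, because its closed convex hull is compact and satisfies the condition in (a).
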